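# Strong Duality Up to a Logarithmic Dilation for the Doubly Constrained Capon Beamformer With Many Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract—** Beck and Eldar proved strong duality for strictly feasible complex quadratic programs with one equality and one inequality constraint. We extend their theorem to strictly feasible programs with any number $k$ of ellipsoidal constraints having arbitrary centers. Suppose there is one further constraint, which may be a nonconvex equality. Then multiplying the squared radii by $\min\{\lfloor\sqrt{k+2}\rfloor,\ \ln k+6\}$ brings the optimal value down to the original dual bound or below, while that constraint holds exactly. The factor is best possible for $k\le6$ and within $O(\ln\ln k)$ of best possible for large $k$. Over the reals, no finite factor works in general. With two nonconvex constraints, an error in the objective is unavoidable. We bound it when the problem without the ellipsoids is bounded below, and the bound vanishes for $k=0$. The main tool is that every closed convex set carrying $43/44$ of a circular complex Gaussian law contains a point at which two given Hermitian quadratic functions equal their expectations. We also give a deterministic rounding procedure and apply it to robust Capon beamforming.

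**Index Terms—** Approximate S-lemma, localization, nonconvex quadratic optimization, robust Capon beamforming, strong duality.

## I. INTRODUCTION

A Capon beamformer with covariance matrix $R\succ0$ and steering vector $a\in\mathbb C^n$ uses the weights $R^{-1}a/(a^*R^{-1}a)$. When $a$ is uncertain, the doubly constrained robust (DCR) method of Li, Stoica and Wang [2] estimates it by minimizing $a^*R^{-1}a$ over the vectors of prescribed norm in a ball. Beck and Eldar [1] replaced the ball by an ellipsoid. Their main theorem, based on the complex S-lemma of Fradkov and Yakubovich [3], says that a strictly feasible complex quadratic program with one equality and one inequality constraint has no duality gap.

Separate tolerances for the sensors, or several calibration experiments, lead to an intersection of ellipsoids:

$$\min\{a^*R^{-1}a:\ \|a\|^2=n,\ \ (a-a_j)^*D_j(a-a_j)\le\epsilon_j,\ j=1,\dots,k\},\tag{1}$$

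where $D_j\succeq0$ and $\epsilon_j>0$. Complex quadratic programs with three constraints can already have a gap, and Ai, Liang and Yuan [4] give a test that detects it. We ask how much the ellipsoids must be enlarged in order to reach the dual bound while the nonconvex constraint holds exactly.

The closest earlier results are the approximate S-lemmas. Nemirovski, Roos and Terlaky [5] obtained a logarithmic bound, of the right order, for concentric ellipsoids with no other constraint. Ben-Tal, Nemirovski and Roos [6] and He, Luo, Nie and Zhang [7] allow one indefinite inequality in a homogeneous problem. When linear terms are present, that inequality is spent on the homogenizing variable. Tseng [8] and Hsia, Wang and Xu [9] treat ellipsoids with different centers by rank-one decomposition, with all constraints convex. These results hold over the reals, where the statement we seek is false even for one ellipsoid (Example 2).

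Over $\mathbb C$, the method of [8], [9] and the decomposition of Huang and Zhang [10] combine to give a factor $\lfloor\sqrt{k+2}\rfloor$ in the squared radii. Our main contribution is to reduce it to $\ln k+6$, which has the optimal leading constant. We also treat the full problem of [1] with $k$ ellipsoids added. Throughout, optimality refers to the Lagrangian bound, not to all efficient algorithms, and the remaining numerical constants are not optimized.

The proof reduces a Gaussian law to one of complex rank two while conserving two expectations. This is a form of the localization method of Lovász and Simonovits [11]. The idea of exchanging covariance for motion of the mean comes from Eldan's stochastic localization [12]. Steering that motion so as to conserve given quantities appears in Klartag [13] and in Eldan, Koehler and Zeitouni [14]. We give a direct proof of the version we need.

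Section II formulates the problem and proves a Gaussian S-lemma. Section III derives the duality theorem and a rounding procedure. Section IV returns to (1) and shows that the bounds are sharp in the sense stated above.

We write $\langle A,B\rangle=\operatorname{tr}(AB)$ for Hermitian matrices, and $(z;1)$ for the column vector obtained by appending $1$ to $z$. A *standard* vector $\omega$ in $\mathbb C^r$ has density $\pi^{-r}e^{-\|\omega\|^2}$. A *Gaussian* vector is one of the form $m+B\omega$. Its law is denoted by $\mathcal N(m,\Sigma)$, where $\Sigma=BB^*$ may be singular.

## II. PROBLEM FORMULATION AND MATHEMATICAL BACKGROUND

A *quadratic function* on $\mathbb C^n$ is

$$f(z)=z^*Az+2\Re(b^*z)+c=(z;1)^*F(z;1),\qquad F=\begin{pmatrix}A&b\\ b^*&c\end{pmatrix}=F^*.$$

The matrix of a quadratic function is denoted by the corresponding capital letter, and that of the constant $1$ by $J$. The function $f$ is nonnegative if and only if $F\succeq0$, that is, $f(z)=\|Lz+l\|^2$ for some $L$ and $l$.

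Let $f_0,f_1,f_2$ be arbitrary quadratic functions, and let $g_j(z)=\|L_jz+l_j\|^2$. For $t\ge1$ consider

$$(\mathrm P_t)\qquad v(t)=\inf\{f_0(z):\ f_1(z)\ge0,\ f_2(z)=0,\ g_j(z)\le t,\ j=1,\dots,k\}.$$

The problem of interest is $(\mathrm P_1)$. In $(\mathrm P_t)$ each ellipsoid, possibly degenerate, is dilated. Deleting the ellipsoids gives problem (Q2P) of [1], whose value we denote by $v(\infty)$.

As in [1], a problem is *strictly feasible* if two points $\tilde z,\tilde w$ satisfy all its inequalities strictly and $f_2(\tilde z)>0>f_2(\tilde w)$. The last requirement is dropped if there is no equality constraint.

**Theorem II.1 ([1, Theorem III.1]):** If (Q2P) is strictly feasible and $v(\infty)$ is finite, then there are $\alpha\ge0$ and $\beta\in\mathbb R$ such that

$$h:=f_0-\alpha f_1-\beta f_2-v(\infty)\ \ge0\quad\text{on }\mathbb C^n.\tag{2}$$

Every $Z\succeq0$ with $\langle J,Z\rangle=1$ can be written as

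$$Z=\begin{pmatrix}mm^*+\Sigma&m\\ m^*&1\end{pmatrix},\qquad\Sigma\succeq0.$$

We identify $Z$ with $\xi\sim\mathcal N(m,\Sigma)$, so that $\langle F,Z\rangle=\mathbb Ef(\xi)=f(m)+\operatorname{tr}(A\Sigma)$. For two quadratic functions $f,f'$, put

$$\mathcal Z=\{z:\ f(z)=\mathbb Ef(\xi),\ f'(z)=\mathbb Ef'(\xi)\}.\tag{3}$$

We need two known facts.

**Lemma II.1:** If $Z$ has rank $r$, there are at most $r$ points $z_i\in\mathcal Z$ and weights $p_i>0$ with sum $1$ such that $\sum_ip_ih(z_i)\le\mathbb Eh(\xi)$ for every nonnegative quadratic function $h$.

*Proof:* By [10, Theorem 2.1], for any two Hermitian matrices $W_1,W_2$ one can compute a decomposition $Z=\sum_{i=1}^rx_ix_i^*$ with $x_i^*W_jx_i=\langle W_j,Z\rangle/r$. Apply this to $F-\langle F,Z\rangle J$ and $F'-\langle F',Z\rangle J$. Write $x_i=(y_i;\eta_i)$, and for $\eta_i\ne0$ set $z_i=y_i/\eta_i$ and $p_i=|\eta_i|^2$. The terms with $\eta_i=0$ contribute nonnegatively to $\langle H,Z\rangle$. ∎

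**Lemma II.2 (Rank Reduction, cf. [15]):** Let $W_1,\dots,W_\ell$ be Hermitian and $H,Z\succeq0$. There is $Z'\succeq0$ of rank at most $\sqrt\ell$ with $\langle W_i,Z'\rangle=\langle W_i,Z\rangle$ for all $i$ and $\langle H,Z'\rangle\le\langle H,Z\rangle$.

*Proof:* Write $Z=VV^*$, where $V$ has $r$ independent columns. If $r^2>\ell$, some Hermitian $\Delta\neq0$ is orthogonal to all $V^*W_iV$. Choose its sign so that $\lambda_{\max}(\Delta)>0$ and $\langle V^*HV,\Delta\rangle\ge0$; if $\Delta$ is semidefinite, take $\Delta\succeq0$. Replace $Z$ by $V(I-\Delta/\lambda_{\max}(\Delta))V^*$, which has smaller rank, and repeat. ∎

The next theorem locates points of $\mathcal Z$ with no dependence on the rank or the dimension. Define

$$q(\rho)=\pi^{-1/2}\int_\rho^\infty e^{-x^2}dx,\qquad\text{so that}\quad q(\sqrt2)=0.02275\ldots>1/44.$$

**Theorem II.2 (Gaussian S-Lemma):** Let $\xi$ be Gaussian, let $f,f'$ be arbitrary quadratic functions, and define $\mathcal Z$ by (3). Let $C$ be closed and convex, and put $\delta=\Pr(\xi\notin C)$.

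1) If $\delta\le1/44$, then $\mathcal Z\cap C\ne\emptyset$.

2) More generally, if $\rho\ge\sqrt2$ and $\delta<q(\rho)$, then $\mathcal Z\cap C\ne\emptyset$, and every nonnegative quadratic function $h$ satisfies
$$\Big(1-\frac2{1+\rho^2}-\frac\delta{q(\rho)}\Big)\inf_{\mathcal Z\cap C}h\ \le\ \mathbb Eh(\xi).$$

3) For arbitrary quadratic functions $h_1,\dots,h_k$,
$$\inf_{z\in\mathcal Z}\max_jh_j(z)^2\le7\,\mathbb E\max_jh_j(\xi)^2.$$

By part 3, satisfying two equations exactly costs at most a factor $\sqrt7$ in the residual of any number of other quadratic equations, compared with the root-mean-square residual of Gaussian randomization. The proof rests on two lemmas.

**Lemma II.3:** If $\operatorname{rank}\Sigma\ge3$, there is $u\ne0$ with the following properties. The matrix $\Sigma-uu^*$ is positive semidefinite and has rank one less than $\Sigma$. For all $a\in\mathbb C$ with $|a|\le1$, the laws $\mathcal N(m+au,\Sigma-|a|^2uu^*)$ and $\mathcal N(m,\Sigma)$ give the same expectation to $f$, and likewise to $f'$.

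*Proof:* Write $\Sigma=BB^*$ with $B$ of full column rank. Choose a unit vector $e$ orthogonal to $B^*(Am+b)$ and $B^*(A'm+b')$, and put $u=Be$. Then $\Sigma-uu^*=B(I-ee^*)B^*$. Moreover, $f(m+au)=f(m)+|a|^2u^*Au$, and the last term cancels the change in $\operatorname{tr}(A\Sigma)$. The same holds for $f'$. ∎

**Lemma II.4 (Localization):** Let $\varphi:\mathbb C^n\to[0,\infty)$ be lower semicontinuous and of at most polynomial growth, and let $\gamma>\mathbb E\varphi(\xi)$. There is $\xi'=m+B\omega$, with $\omega$ standard in $\mathbb C^2$, such that

$$\mathbb Ef(\xi')=\mathbb Ef(\xi),\qquad\mathbb Ef'(\xi')=\mathbb Ef'(\xi),\qquad\mathbb E\varphi(\xi')<\gamma.$$

*Proof:* Let $\mathcal S$ be the closed set of pairs $(m,\Sigma)$, $\Sigma\succeq0$, for which $f$ and $f'$ have the required expectations. Let $\Psi(m,\Sigma)$ be the expectation of $\varphi$ under $\mathcal N(m,\Sigma)$. By Fatou's lemma and the continuity of $\Sigma\mapsto\Sigma^{1/2}$, the function $\Psi$ is lower semicontinuous. Choose $\eta>0$ so small that

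$$\Phi(m,\Sigma)=\Psi(m,\Sigma)+\eta\big(\|m\|^2+2\operatorname{tr}\Sigma\big)$$

is less than $\gamma$ at the parameters of $\xi$. The sublevel sets of $\Phi$ are compact, so $\Phi$ has a minimizer $(m,\Sigma)$ on $\mathcal S$, and $\Psi(m,\Sigma)<\gamma$. It suffices to show that $\operatorname{rank}\Sigma\le2$.

Suppose otherwise, and take $u$ from Lemma II.3. For $a\in\mathbb C$ and $\sigma>0$, set

$$U(a,\sigma)=\Psi\big(m+au,\ \Sigma-(1-\sigma)uu^*\big).$$

This is the convolution in $a$ of the polynomially bounded function $\Psi(m+au,\Sigma-uu^*)$ with the kernel $(\pi\sigma)^{-1}e^{-|a|^2/\sigma}$. Hence $U$ is smooth and $\partial_\sigma U=\frac14\nabla^2U$, where $\nabla^2$ is the Laplacian in $a$. Taylor's formula at $(0,1)$ gives

$$\frac14\sum_{\zeta\in\{\pm1,\pm i\}}U(\varepsilon\zeta,1-\varepsilon^2)=U+\varepsilon^2\big(\tfrac14\nabla^2U-\partial_\sigma U\big)+o(\varepsilon^2)=\Psi(m,\Sigma)+o(\varepsilon^2).$$

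The four pairs $(m+\varepsilon\zeta u,\Sigma-\varepsilon^2uu^*)$ belong to $\mathcal S$. On average they lower $\|m\|^2+2\operatorname{tr}\Sigma$ by $\varepsilon^2\|u\|^2$. For small $\varepsilon>0$, one of them therefore has a smaller value of $\Phi$, a contradiction. ∎

*Proof of Theorem II.2:* We first examine any $\xi'=m+B\omega$ supplied by Lemma II.4. Apply Lemma II.1 to $\omega$ and the functions $f(m+Bw)$ and $f'(m+Bw)$ on $\mathbb C^2$. This gives at most three points $w_i$ with weights $p_i$, such that $z_i=m+Bw_i\in\mathcal Z$. The nonnegative function $w\mapsto|1+w_i^*w|^2$ has expectation $1+\|w_i\|^2$. Hence $p_i(1+\|w_i\|^2)^2\le1+\|w_i\|^2$, that is,

$$\|w_i\|^2\le1/p_i-1.\tag{4}$$

In particular, the point of largest weight has $\|w_i\|^2\le2$.

To prove part 2, write $q=q(\rho)$ and take $\lambda>\mathbb Eh(\xi)/(q-\delta)$. Apply Lemma II.4 with $\varphi=h+\lambda\mathbf 1_{\mathbb C^n\setminus C}$ and $\gamma=\lambda q$. We obtain

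$$\Pr(\xi'\notin C)<q,\qquad\mathbb Eh(\xi')<\lambda q.$$

The closed convex set $\{w:m+Bw\in C\}$ contains the ball $\|w\|\le\rho$. Otherwise it would be disjoint from a half-space $\Re(e^*w)\ge\rho$ with $\|e\|=1$, and such a half-space has probability $q$.

By (4), $z_i\in C$ whenever $p_i\ge1/(1+\rho^2)$. At least one index has this property, and the others, at most two in number, have total weight at most $2/(1+\rho^2)$. Thus $\mathcal Z\cap C\neq\emptyset$, and Lemma II.1 yields

$$\Big(1-\frac2{1+\rho^2}\Big)\inf_{\mathcal Z\cap C}h\le\mathbb Eh(\xi')<\lambda q.$$

Let $\lambda$ decrease to $\mathbb Eh(\xi)/(q-\delta)$ and multiply by $1-\delta/q$. Part 2 follows because $(1-x)(1-y)\ge1-x-y$ for $x,y\ge0$. Part 1 is the case $\rho=\sqrt2$, $h=0$.

For part 3, apply Lemma II.4 with $\varphi=\max_jh_j^2$ and any $\gamma>\mathbb E\varphi(\xi)$. A quadratic function on $\mathbb C^2$ can be written as

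$$p(w)=c+\langle A,ww^*-I\rangle+2\Re(b^*w),\qquad\text{with}\quad\mathbb Ep(\omega)^2=c^2+\|A\|_F^2+2\|b\|^2.$$

By the Cauchy–Schwarz inequality,

$$p(w)^2\le\big(1+\|ww^*-I\|_F^2+2\|w\|^2\big)\mathbb Ep(\omega)^2=(3+\|w\|^4)\,\mathbb Ep(\omega)^2.$$

Take $p(w)=h_j(m+Bw)$. At the point of largest weight we get $h_j(z_i)^2\le7\,\mathbb Eh_j(\xi')^2<7\gamma$ for every $j$. ∎

## III. STRONG DUALITY UP TO DILATION

The Lagrangian dual of $(\mathrm P_1)$ is

$$(\mathrm D)\qquad d=\sup_{\alpha,\gamma_j\ge0;\ \beta,\lambda\in\mathbb R}\Big\{\lambda:\ F_0-\lambda J-\alpha F_1-\beta F_2+\sum_j\gamma_j(G_j-J)\succeq0\Big\}.$$

It is also the conic dual of the semidefinite relaxation

$$(\mathrm{SDR})\qquad\inf_{Z\succeq0}\{\langle F_0,Z\rangle:\ \langle F_1,Z\rangle\ge0,\ \langle F_2,Z\rangle=0,\ \langle G_j,Z\rangle\le1,\ \langle J,Z\rangle=1\}.$$

Suppose $(\mathrm P_1)$ is strictly feasible. For small $\varepsilon>0$, a convex combination of the matrices of $\mathcal N(\tilde z,\varepsilon I)$ and $\mathcal N(\tilde w,\varepsilon I)$ is positive definite, is feasible for (SDR), and satisfies its inequalities strictly. By the conic duality theorem [16], (SDR) has value $d$, possibly $-\infty$, and (D) attains its value when $d$ is finite. Clearly $d\le v(1)$.

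**Theorem III.1 (Strong Duality Up to Dilation):** Let $(\mathrm P_1)$ be strictly feasible.

1) If $k\ge1$ and at most one of the constraints $f_1\ge0$, $f_2=0$ is present, then
$$v(\tau_k)\le d\le v(1),\qquad\tau_k=\min\{\lfloor\sqrt{k+2}\rfloor,\ \ln k+6\}.\tag{5}$$

2) If both are present and $v(\infty)$ is finite, then
$$(1-\theta)\,v(t)+\theta\,v(\infty)\le d\le v(1)\tag{6}$$
in each of the following cases:

   a) $k\ge0$, $r=\lfloor\sqrt{k+3}\rfloor$, $t\ge r$ and $\theta=(r-1)/t$;

   b) $k\ge1$, $t\ge\ln k+8$ and $\theta=7/(t-\ln k)$.

For $k=0$, case 2a is the equality $v(1)=d$ of [1]. For $k=1$, part 1 gives the exactness of the beamformer of [1]. The proof uses the following estimates.

**Lemma III.1:** Let $\xi$ be Gaussian, and let $g$ be a nonnegative quadratic function with $\mathbb Eg(\xi)\le1$. For $t\ge1$ and $0<s<1$,

$$\Pr(g(\xi)>t)\le e^{2-t},\qquad\mathbb Ee^{sg(\xi)}\le\frac1{1-s}.$$

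*Proof:* First let $Y=|\mu+\sigma\omega|^2$, where $\omega$ is standard in $\mathbb C$, $\mu,\sigma\ge0$ and $\mu^2+\sigma^2=1$. We have

$$(\sqrt y-\mu)^2-(y-1)\sigma^2=(1-\mu\sqrt y)^2\ge0.$$

For $y\ge1$ and $\sigma>0$, this gives $\Pr(Y>y)\le\exp(-(\sqrt y-\mu)^2/\sigma^2)\le e^{1-y}$. The bound $e^{1-y}$ is trivial if $y<1$ or $\sigma=0$. Integrating it yields $\mathbb E(Y-t+1)_+\le e^{2-t}$. Also, with $x=s\mu^2/(1-s\sigma^2)<1$,

$$\mathbb Ee^{sY}=\frac{e^x}{1-s\sigma^2}\le\frac1{(1-s\sigma^2)(1-x)}=\frac1{1-s}.$$

Expanding $g(\xi)=\|L\xi+l\|^2$ in coordinates shows that it is a convex combination of $0$ and variables distributed like such $Y$. By convexity, both expectation bounds hold for $g(\xi)$. Finally, $\Pr(g(\xi)>t)\le\mathbb E(g(\xi)-t+1)_+$. ∎

*Proof of Theorem III.1:* Let $C_t=\{z:\max_jg_j(z)\le t\}$, a closed convex set. If $\mathbb Eg_j(\xi)\le1$ for all $j$, Lemma III.1 gives

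$$\Pr(\xi\notin C_t)\le ke^{2-t}.\tag{7}$$

1. We claim that for every such $\xi$ and all quadratic functions $f,f'$,

$$\mathcal Z\cap C_{\tau_k}\ne\emptyset.\tag{8}$$

For $t=\ln k+6$, the bound in (7) is $e^{-4}<1/44$, so $\mathcal Z$ meets $C_t$ by Theorem II.2.

For the other term in $\tau_k$, apply Lemma II.2 to the $k+2$ matrices $J,F,F',G_1,\dots,G_{k-1}$, with $H=G_k$. The set $\mathcal Z$ is unchanged, and the new rank is some $r\le\lfloor\sqrt{k+2}\rfloor$. Lemma II.1 gives a point of $\mathcal Z$ with weight at least $1/r$, at which every $g_j$ is at most $r$. This proves (8).

Now let $Z$ be feasible for (SDR). Take $f=f_0$, and let $f'$ be whichever of $f_1,f_2$ is present, or $0$ if neither is. The point given by (8) is feasible for $(\mathrm P_{\tau_k})$ and has objective value $\langle F_0,Z\rangle$. Taking the infimum over $Z$ proves (5).

2. Let $Z$ be feasible for (SDR), take $f=f_1$ and $f'=f_2$, and let $h$ be as in (2). We show that $\mathcal Z\cap C_t\neq\emptyset$ and

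$$(1-\theta)\inf_{\mathcal Z\cap C_t}h\le\mathbb Eh(\xi).\tag{9}$$

In case a, apply Lemma II.2 to $J,F_1,F_2,G_1,\dots,G_k$, with $H$ the matrix of $h$. Lemma II.1 then gives at most $r$ points. Those with $p_i\ge1/t$ lie in $C_t$. There is at least one of them, and the others have total weight at most $(r-1)/t$. This gives (9).

In case b, put $s=t-\ln k\ge8$ and define $\rho\ge\sqrt3$ by $1+\rho^2=s/2$. By [17, 7.1.13],

$$q(\rho)\ge\frac{e^{-\rho^2}}{\sqrt\pi\,(\rho+\sqrt{\rho^2+2})}\ge\frac{e^{1-s/2}}{\sqrt{2\pi s}}.$$

By (7), $\delta=\Pr(\xi\notin C_t)\le e^{2-s}$, so

$$\delta/q(\rho)\le\sqrt{2\pi s}\,e^{1-s/2}<3/s.$$

The last step holds because $\sqrt{2\pi}\,s^{3/2}e^{1-s/2}$ decreases for $s\ge3$ and is less than $2.83$ at $s=8$. Since $2/(1+\rho^2)=4/s$, Theorem II.2 gives (9).

Finally, put $c=\langle F_1,Z\rangle\ge0$. The points of $\mathcal Z\cap C_t$ are feasible for $(\mathrm P_t)$, and $h=f_0-\alpha c-v(\infty)$ on them. Thus (9) implies

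$$(1-\theta)\big(v(t)-\alpha c-v(\infty)\big)\le\langle F_0,Z\rangle-\alpha c-v(\infty).$$

As $\theta\alpha c\ge0$, we get $(1-\theta)v(t)+\theta v(\infty)\le\langle F_0,Z\rangle$. Taking the infimum over $Z$ proves (6). ∎

Part 1 also covers indefinite inequalities, provided that they are bounded above where the equality holds. This is automatic under a norm constraint.

**Corollary III.1:** Let $h_1,\dots,h_k$ be arbitrary quadratic functions with $M_j=\sup\{h_j:f_2=0\}<\infty$. Suppose the problem $\inf\{f_0:f_2=0,\ h_1,\dots,h_k\ge0\}$ is strictly feasible and has dual value $d$. Then

$$\inf\{f_0(z):\ f_2(z)=0,\ h_j(z)\ge-(\tau_k-1)M_j,\ j=1,\dots,k\}\le d.$$

*Proof:* Theorem II.1, with objective $-h_j$ and $f_1\equiv1$, gives $\beta_j$ such that $M_j-h_j-\beta_jf_2\ge0$. At one of $\tilde z,\tilde w$ we have $\beta_jf_2\ge0$, so $M_j>0$. Put $g_j=(M_j-h_j-\beta_jf_2)/M_j$. As before, the relaxation has value $d$, and each of its feasible matrices satisfies $\langle G_j,Z\rangle\le1$. Apply (8) with $f=f_0$ and $f'=f_2$. ∎

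For (Q2P) itself, we can also say where exact minimizers lie.

**Theorem III.2 (Location of Minimizers):** Let $k=0$, let (Q2P) be strictly feasible with finite value, and let $\xi$ correspond to an optimal solution of (SDR). Every closed convex set $C$ with $\Pr(\xi\in C)\ge43/44$ contains a global minimizer of (Q2P).

*Proof:* We have $\mathbb Ef_0(\xi)=v(\infty)$, so (2) gives $0\le\mathbb Eh(\xi)=-\alpha\mathbb Ef_1(\xi)\le0$. Hence $\alpha\mathbb Ef_1(\xi)=0$, and the closed convex set $\{h=0\}$ has probability one. Apply Theorem II.2 to $f_1,f_2$ and $C\cap\{h=0\}$. The resulting point is feasible, and its objective value is $v(\infty)$ by (2). ∎

### A. Finding an Explicit Solution

Lemma II.4 uses compactness. For ellipsoids, it can be replaced by finitely many steps of Lemma II.3, selected by the method of conditional expectations [18].

Let $k\ge1$, and let $t_k>1$ solve $t_k-\ln t_k=\ln k+3$. Then $t_k=\ln k+\ln\ln k+O(1)$ as $k\to\infty$. Put $s=1-1/t_k$ and $\varphi=\sum_je^{sg_j}$. With $\mu_j=L_jm+l_j$ and $S_j=I-sL_j\Sigma L_j^*$, the expectation of $\varphi$ under $\mathcal N(m,\Sigma)$ is

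$$\Psi(m,\Sigma)=\sum_j\frac{\exp(s\,\mu_j^*S_j^{-1}\mu_j)}{\det S_j},$$

provided that all $S_j\succ0$. Start from $\xi\sim\mathcal N(m,\Sigma)$ with $\mathbb Eg_j(\xi)\le1$ for all $j$, and proceed as follows.

1. While $\operatorname{rank}\Sigma\ge3$, compute $u$ as in Lemma II.3. Replace $(m,\Sigma)$ by $(m+\zeta u,\Sigma-uu^*)$, where $\zeta\in\{\pm1,\pm i\}$ gives the least value of $\Psi$.
2. Write $\Sigma=BB^*$ with $B\in\mathbb C^{n\times2}$. Apply Lemma II.1 on $\mathbb C^2$, as in the proof of Theorem II.2, and return $z=m+Bw$ for the point $w$ of largest weight.

**Theorem III.3:** The procedure returns $z\in\mathcal Z$ with $g_j(z)\le t_k$ for all $j$. In exact arithmetic it uses $O(kn^4)$ operations, counting square roots and exponentials as single operations.

*Proof:* Initially $\operatorname{tr}(L_j\Sigma L_j^*)\le1$, and $\Sigma$ only decreases, so $S_j\succ0$ throughout. Lemmas II.3 and II.1 show that $z\in\mathcal Z$.

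For a standard vector $\omega$, we have $e^{s\|y\|^2}=\mathbb E\exp(2\sqrt s\,\Re(\omega^*y))$. Hence $\varphi(z)=\int e^{2\Re(c^*z)}d\nu(c)$ for a positive measure $\nu$, and

$$\Psi(m,\Sigma)=\int\exp\big(2\Re(c^*m)+c^*\Sigma c\big)\,d\nu(c).$$

If $c^*u=x+iy$, then

$$\frac14\sum_\zeta e^{2\Re(\zeta c^*u)}=\cosh(x+y)\cosh(x-y)\le e^{x^2+y^2}=e^{|c^*u|^2}.$$

Consequently Step 1 never increases $\Psi$. By Lemma III.1, its initial value is at most $k/(1-s)=kt_k$.

In Step 2, $\|w\|^2\le2$ by (4), so $2\Re(c^*Bw)\le c^*\Sigma c+2$. Therefore

$$e^{sg_j(z)}\le\varphi(z)\le e^2\Psi(m,\Sigma)\le e^2kt_k=e^{t_k-1}=e^{st_k}.$$

Step 1 is performed at most $n$ times. Each $L_j$ may be taken with at most $n+1$ rows, so each pass costs $O(kn^3)$. Step 2 decomposes a matrix of order three. ∎

## IV. DCR BEAMFORMER WITH SEVERAL ELLIPSOIDS

Problem (1) falls under part 1 of Theorem III.1, with

$$f_0(a)=a^*R^{-1}a,\qquad f_2(a)=\|a\|^2-n,\qquad g_j(a)=(a-a_j)^*D_j(a-a_j)/\epsilon_j.$$

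**Proposition IV.1:** Suppose a nominal vector $a_0$ satisfies $\|a_0\|^2=n$ and $g_j(a_0)<1$ for all $j$. Then there is $\hat a$ with

$$\|\hat a\|^2=n,\qquad\hat a^*R^{-1}\hat a=d\le v(1),\qquad(\hat a-a_j)^*D_j(\hat a-a_j)\le\tau_k\epsilon_j\quad\text{for all }j.$$

From an optimal solution of (SDR), the procedure of Section III-A computes such a vector with $t_k$ in place of $\tau_k$.

*Proof:* The points $(1\pm\varepsilon)a_0$, for small $\varepsilon>0$, show strict feasibility. Feasible matrices of (SDR) have trace $n+1$, so its minimum is attained. Apply (8) and Theorem III.3 to a minimizer, with $f=f_0$ and $f'=f_2$. ∎

For instance, with one tolerance per sensor we have $k=n$, and each tolerance radius grows by a factor of at most $\sqrt{\ln n+6}$.

### A. Examples

The following examples establish the sharpness claims. Each extends to larger $k$ by repeating a constraint.

*1) Example 1 (The Factor 2):* Let $n=1$, omit $f_1$, and take

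$$f_0=-|z|^2,\qquad f_2=\Im z,\qquad g_1=|z-1|^2/2,\qquad g_2=|z+1|^2/2.$$

The points $\pm i/2$ show strict feasibility. Since $g_1+g_2=|z|^2+1$, we have $d\ge-1$, and the standard Gaussian attains this value in (SDR). On the other hand, $v(t)=-(\sqrt{2t}-1)^2>-1$ for $1\le t<2$. Thus $\tau_k=2$ is the least valid factor in (5) for $2\le k\le6$.

*2) Example 2 (The Error Term and the Real Domain):* Let $n=k=1$ and $T>1$, and take

$$f_0=|z-\sqrt T|^2,\qquad f_1=|z|^2-\sqrt T\,\Re z,\qquad f_2=\Im z,\qquad g_1=|z|^2.$$

The points $(-1\pm i)/2$ show strict feasibility. The feasible set of (Q2P) is $(-\infty,0]\cup[\sqrt T,\infty)$. Hence $v(\infty)=0$, and $v(t)=T$ for $1\le t<T$. The law $\mathcal N(T^{-1/2},1-1/T)$ is feasible for (SDR) and has value $T-1$, so $d\le T-1$.

Inequality (6) therefore requires $\theta\ge1/T$ for every $T>t$, and so $\theta\ge1/t$. Case 2a attains this value for $1\le k\le5$ and $t\ge2$. Case 2b is within a factor $14$ of it whenever, in addition, $t\ge2\ln k$.

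Now let $z$ be real, keep $f_0$ and $g_1$, and impose the single nonconvex constraint $z^2-\sqrt Tz=0$. The points $\pm1/2$ show strict feasibility, and again $v(t)=T>d$ for $t<T$. Since $T$ is arbitrary, no finite factor can replace $\tau_1$ in (5) over the reals.

*3) Example 3 (The Factor $\ln k$):* We construct a beamforming instance by a covering argument, in the spirit of the lower bound in [5]. For large $k$, put

$$t=\ln k-3\ln\ln k,\qquad s=t+1,\qquad r=\lceil s^2\rceil,\qquad\varepsilon=\frac1{2\sqrt{sr}}.$$

Draw $u_1,\dots,u_k$ independently and uniformly from the unit sphere of $\mathbb C^r$. For a fixed unit vector $w$,

$$\Pr(|u_j^*w|^2>s/r)=(1-s/r)^{r-1}\ge e^{-s-1},$$

because $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$. The sphere has an $\varepsilon$-net with at most $(3/\varepsilon)^{2r}$ points. The probability that some point $w$ of the net has $\max_j|u_j^*w|^2\le s/r$ is at most

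$$\exp\big(2r\ln(3/\varepsilon)-ke^{-s-1}\big).$$

This is less than $1$ for large $k$, since $ke^{-s-1}=e^{-2}(\ln k)^3$ and $2r\ln(3/\varepsilon)=O((\ln k)^2\ln\ln k)$. As $\sqrt{s/r}-\varepsilon\ge\sqrt{t/r}$, we can fix the $u_j$ so that

$$\max_j|u_j^*w|^2>(t/r)\|w\|^2\qquad\text{for all }w\ne0.\tag{10}$$

Let $n=r+1$, and write $a=(x;w)$ with $x\in\mathbb C$ and $w\in\mathbb C^r$. In (1), take

$$R^{-1}=\operatorname{diag}(2,I_r),\qquad a_j=a_0=(\sqrt n;0),\qquad g_j(a)=(r/n)|u_j^*w|^2.$$

The hypothesis of Proposition IV.1 holds. Since $f_0=n+f_2+|x|^2$, we have $v(\infty)=n$ and $d\ge n$. The Gaussian with $x=0$ and $w\sim\mathcal N(0,(n/r)I)$ is feasible for (SDR), so $d=n$.

A point of the sphere with objective value $n$ has $\|w\|^2=n$, and by (10) it is infeasible for $(\mathrm P_t)$. By compactness,

$$v(t)>d=v(\infty).$$

Hence, for all large $k$, the least valid factor in (5) lies between $\ln k-3\ln\ln k$ and $\ln k+6$, even within the class (1). Adding the constraint $f_1\equiv1\ge0$ shows that (6) also fails at this value of $t$ for every $\theta<1$.
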